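# Outlying Counts in Interval-Monitored Life Tests: When Robust Goodness-of-Fit Tests Exist and What They Can Detect

Claude

*Autonomous unpublished manuscript*

**Abstract.** Goodness-of-fit tests for interval-monitored step-stress data lose their level when a few intervals contain an excess of failures, even if the model is fitted robustly. We determine when a test with stable size and power exists. Suppose that $n$ devices are inspected at intervals of relative lengths $d_1,\ldots,d_L$, and that at most $k$ unknown intervals are contaminated. A stable test with omnibus local power exists if and only if $\sum_j d_j\min(1,k^2d_j)\to0$ and $k=o(\sqrt n\log n)$. For equally spaced inspections this means $k=o(\min\{\sqrt L,\sqrt n\log n\})$. Under this condition the cumulative counts of the uncontaminated devices can be recovered with negligible error. On a fixed grid, every stable test has local power equal to its size. We also find the order of the smallest departure that a test with robust level can detect, including its logarithmic factors, and a cumulative statistic that attains it. The results rest on an explicit divergence that decides, up to universal constants, whether any two vectors of Poisson means can be distinguished in the presence of $k$ outlying cells.

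*Keywords:* accelerated life test; contamination; cumulative exposure model; goodness-of-fit; minimax separation rate; outlying cell.

## 1 Introduction

A step-stress life test is useful only if its results can be carried over to the normal operating stress. This is usually done with the cumulative exposure model (Nelson, 1980), so the fit of that model must be checked. Under interval monitoring the check is based on the numbers of failures in the inspection intervals. Some of these counts may be inflated by causes unrelated to the lifetime distribution under study.

Martín (2026) proposed tests based on cumulative residuals, in response to a problem posed by Balakrishnan, Jaenada and Pardo (2026). Her influence analysis and simulations show that a robust estimator does not make these tests robust, because the outlying counts remain in the empirical distribution function. She leaves open the construction of a statistic whose size and power are stable under contamination. A gross excess of failures can be identified and removed. The difficulty lies in excesses that are too small to identify one by one, but that add up in the cumulative residuals.

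Outlying cells have long been studied as objects to be detected (Fuchs and Kenett, 1980; Arias-Castro and Wang, 2015) or estimated (Collier and Dalalyan, 2018). Here they are a nuisance. The theory of robust tests usually bounds the contaminating mass and leaves its distribution free (Huber, 1965; Liu and Briol, 2024; Vallinayagam, Pensia and Jog, 2026). We bound the number of contaminated cells and allow them to contain up to half of the devices. For exact observations, Saha and Ramdas (2025) remove ties to estimate the continuous part of a distribution with atoms. Their rates require a lower bound on the masses of the atoms.

The closest earlier work is that of Carpentier, Delattre, Roquain and Verzelen (2021). They estimate the common mean of $L$ normal observations of unit variance, $k$ of which are shifted upwards. For $2\sqrt L\le k\le L/2$ they obtain the rate $(k/L)\log^{-3/2}(k^2/L)$, which corresponds to one of the three terms of our rate. Kotekal and Gao (2024) treat shifts of either sign. A life test has unequal cell means, possibly small counts and a composite null hypothesis, and the question of stability is finer than a rate.

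The paper has three main results.

- Theorem 1 gives an explicit divergence that governs the robust testing problem for every pair of Poisson mean vectors.
- Theorem 2 gives the minimax separation rate for the composite goodness-of-fit problem, and shows that no placement of the inspections improves on the rate of equal spacing.
- Theorem 3 gives a necessary and sufficient condition, on an arbitrary inspection grid, for the existence of a stable test with omnibus local power.

Several tools are borrowed. The lower bounds use moment matching (Lepski, Nemirovski and Spokoiny, 1999) with Chebyshev polynomials, as do Wu and Yang (2019) and Carpentier et al. (2021). Logarithmic gains from small counts are familiar from the estimation of unseen species (Orlitsky, Suresh and Wu, 2016; Wu and Yang, 2019). We also use the transformation of Catoni (2012) and Le Cam's discretisation of estimators. All proofs are collected in the Appendix.

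## 2 Model and estimation

### 2.1 Design and contaminated data

Time is scaled so that the inspections are at $0=t_0<t_1<\cdots<t_L=1$. Let $I_j=(t_{j-1},t_j]$ and $d_j=t_j-t_{j-1}$. Of the $n$ devices, $N_j$ fail in $I_j$ and $N_{L+1}$ survive. A distribution function $F$ determines a vector $\boldsymbol p(F)$ of $L+1$ cell probabilities.

Each device is, independently, *regular* with probability $1-\varepsilon$ and *outlying* otherwise. Regular devices have cell probabilities $\boldsymbol p$. Outlying devices have cell probabilities $\boldsymbol q$, supported on at most $k$ of the $L$ intervals. Thus
$$
\boldsymbol N\sim\mathcal M\big(n,(1-\varepsilon)\boldsymbol p+\varepsilon\boldsymbol q\big),\qquad 0\le\varepsilon\le\tfrac12. \tag{1}
$$
The integer $k$, with $1\le k\le n$, is given. The proportion $\varepsilon$, the vector $\boldsymbol q$ and its support are unknown.

Let $\mathcal C_k(\boldsymbol p,\bar\varepsilon)$ be the set of probability vectors in (1) with $\varepsilon\le\bar\varepsilon$, and let $\mathcal C_k(\boldsymbol p)=\mathcal C_k(\boldsymbol p,1/2)$. We write $N_j^0$ for the unobserved number of regular devices in cell $j$. Tests may be randomised.

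### 2.2 The lifetime model

Let $\{F_\theta:\theta\in\Theta\}$ be a model with $\Theta\subset\mathbb R^s$ compact and densities $f_\theta$, and put $\boldsymbol\pi(\theta)=\boldsymbol p(F_\theta)$. The null hypothesis is that $\boldsymbol p=\boldsymbol\pi(\theta^*)$ for some $\theta^*\in\Theta$. A test has *robust level* $\alpha$ if its rejection probability is at most $\alpha$ on $\bigcup_\theta\mathcal C_k(\boldsymbol\pi(\theta))$.

The unknown proportion of regular devices acts as a scale parameter, so we write $\vartheta=(a,\theta)$. We assume that there is $K\ge1$ such that the following hold for all $\vartheta,\vartheta'\in[1/2,2]\times\Theta$. Supremum norms are taken over $[0,1]$.

**(A1)** $K^{-1}\le f_\theta\le K$ on $[0,1]$, and $1-F_\theta(1)\ge K^{-1}$.

**(A2)** $\|af_\theta-a'f_{\theta'}\|_\infty\le K\|\vartheta-\vartheta'\|$.

**(A3)** $\|\vartheta-\vartheta'\|\le K\|aF_\theta-a'F_{\theta'}\|_\infty$.

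In the exponential cumulative exposure model with a change of stress at $\tau\in(0,1)$, we take the two failure rates as parameters:
$$
F_\theta(t)=1-e^{-u(t)},\qquad u(t)=\theta_1\min(t,\tau)+\theta_2(t-\tau)_+.
$$

**Lemma 1.** *This model satisfies (A1)–(A3) for every compact $\Theta\subset(0,\infty)^2$.*

Alternatives are described by functions $h>-1$ that vanish after time $1$. Let $F_{\theta,h}$ be the distribution with density proportional to $(1+h)f_\theta$, and put
$$
\|h\|_\theta^2=\int\frac{h^2}{\min(1,1+h)}\,dF_\theta,\qquad
\operatorname{dist}(F)=\inf_{a\in[1/2,2],\ \theta\in\Theta}\|F-aF_\theta\|_\infty.
$$

### 2.3 A residual with bounded mean

For $m\ge0$, consider the Charlier polynomials
$$
H_i(N;m)=\sum_{b=0}^i\binom ib N(N-1)\cdots(N-b+1)(-m)^{i-b}.
$$
For $\omega>0$, we replace the residual $N-m$ by
$$
Y(N;m,\omega)=\sum_{i\ge1}\frac{(-\omega)^{i-1}}{(i!)^2}H_i(N;m)
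=(N-m)-\frac\omega4\big\{(N-m)^2-N\big\}+\cdots. \tag{2}
$$
Define also
$$
\psi(y)=\sum_{i\ge1}\frac{(-1)^{i-1}y^i}{(i!)^2},\qquad V(x)=\sum_{i\ge1}\frac{x^i}{(i!)^3}.
$$
For $y\ge0$ we have $\psi(y)=1-J_0(2\sqrt y)\in[0,2]$, where $J_0$ is the Bessel function.

**Lemma 2.** *Let $N$ be Poisson with mean $\lambda$, and put $Y=Y(N;m,\omega)$ and $y=\omega(\lambda-m)$. Then $\mathrm E(\omega Y)=\psi(y)$. Moreover:*

*(i) if $y\ge0$, then $\operatorname{Var}(\omega Y)\le V(2m\omega^2)+e^{2\omega(y\wedge1)}-1$;*

*(ii) if $y<0$, then $\operatorname{Var}(\omega Y)\le V(m\omega^2)(1+|\psi(y)|)^2$;*

*(iii) if $y\ge0$ and $\lambda\omega^2\le1$, then $\operatorname{Var}(Y-N)\le\lambda(y^2+\lambda\omega^2)$.*

The mean of $Y$ is close to $\lambda-m$ when this difference is small. It stays in $[0,2/\omega]$ under an excess of any size, and the variance also stays bounded.

### 2.4 The estimator

The central quantity of the paper is
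$$
\rho(n,L,k)=\frac1{\sqrt n}+\frac{k}{\sqrt{nL}\,\log^{3/2}(e+k^2/L)}+\frac{k}{n\log(ek)}. \tag{3}
$$
To allow for irregular grids, fix a real number $L'\ge1$ and put
$$
\mathcal J=\{j:d_j\le K/L'\},\qquad \rho=\rho(n,L',k),\qquad
\omega_*=\frac{k}{100Kn\rho},\qquad \zeta=\frac1{100K^4}.
$$
Under the null hypothesis, $\vartheta^*=(1-\varepsilon,\theta^*)$ belongs to $\Xi=[1/2,1]\times\Theta$. The expected regular counts are $\mu_j^*=n(1-\varepsilon)\pi_j(\theta^*)$. Define
$$
m_j(\vartheta,r)=n\{a\pi_j(\theta)-Krd_j\}_+.
$$
By (A2), $\|\vartheta-\vartheta^*\|\le r$ implies
$$
0\le\mu_j^*-m_j(\vartheta,r)\le2Krnd_j. \tag{4}
$$

Given a target accuracy $r>0$, let $r_i=2^ir$ and let $\Xi_i$ be a maximal $r_i/2$-separated subset of $\Xi$. Let $I\ge0$ be the first index with $r_I\ge K$, and start from any $\widehat\vartheta_I\in\Xi_I$. For $i=I,\ldots,1$:

1. Put $m_j=m_j(\widehat\vartheta_i,r_i)$ and $\omega_i=\min\{\omega_*,\zeta L'/(nr_i)\}$.
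2. Minimise over $(a,\theta)\in\Xi$ the quantity
$$
\max_j\Big|\sum_{l\le j,\ l\in\mathcal J}\{m_l+Y(N_l;m_l,\omega_i)-na\pi_l(\theta)\}\Big|.
$$
3. Let $\widehat\vartheta_{i-1}$ be a point of $\Xi_{i-1}$ nearest to the minimiser.

The estimator is $\widehat\vartheta=\widehat\vartheta_0$.

**Proposition 1.** *Assume (A1)–(A3). There are $c,C>0$, depending only on $K$ and $s$, with the following property. If $k\le cL'$, $\sum_{j\notin\mathcal J}d_j\le c$ and $r\ge C\rho$, then under every contaminated null distribution*
$$
\mathrm P(\|\widehat\vartheta-\vartheta^*\|>r)\le C\rho/r.
$$

## 3 Test statistics and their optimality

### 3.1 Two given vectors of expected counts

We begin with independent Poisson counts. Let $\boldsymbol\mu$ and $\boldsymbol\nu$ be nonnegative vectors of the same length. The smallest sum of error probabilities under contamination is
$$
\mathcal R_k(\boldsymbol\mu,\boldsymbol\nu)=\inf_\phi\Big\{\sup_{\boldsymbol\gamma}\mathrm E_{\boldsymbol\mu+\boldsymbol\gamma}\phi+\sup_{\boldsymbol\gamma}\mathrm E_{\boldsymbol\nu+\boldsymbol\gamma}(1-\phi)\Big\},
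$$
where $\boldsymbol\gamma\ge0$ has at most $k$ nonzero coordinates. Put $\delta_j=|\nu_j-\mu_j|$ and $z_j=\delta_j/\sqrt{\mu_j\wedge\nu_j}$, with $0/0=0$ and $\delta/0=\infty$ for $\delta>0$. Define
$$
\mathcal D_k(\boldsymbol\mu,\boldsymbol\nu)=\sum_j\Phi_j,\qquad
\Phi_j=\min\Big\{z_j^2,\ \frac{z_j\log^{3/2}(e+kz_j)}k,\ \frac{\delta_j\log(ek)}k,\ \frac1k\Big\}. \tag{5}
$$

**Theorem 1.** *There are universal constants $c,C>0$ such that, for all $k\ge1$ and all $\boldsymbol\mu,\boldsymbol\nu$,*
$$
1-C\sqrt{\mathcal D_k(\boldsymbol\mu,\boldsymbol\nu)}\ \le\ \mathcal R_k(\boldsymbol\mu,\boldsymbol\nu)\ \le\ 4\exp\{-c\,\mathcal D_k(\boldsymbol\mu,\boldsymbol\nu)\}.
$$

Thus $\mathcal D_k$ plays the role that the squared Hellinger distance plays without contamination. The first entry of the minimum is Pearson's term. The second and third measure how cheaply contamination can imitate the difference, for large and small expected counts respectively. The fourth reflects the fact that any $k$ cells can be made uninformative.

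### 3.2 The composite null hypothesis

Suppose that $\max_jd_j\le K/L$, and take $L'=L$. Split the devices at random into two equal halves, discarding one device if necessary. In the definition and analysis of this test, $n$ denotes the size of each half. This changes (3) by a bounded factor.

Compute $\widehat\vartheta$ from the first half with $r=C_1\rho$, and put $m_j=m_j(\widehat\vartheta,r)$. From the second half compute
$$
T=\max_{\omega\in\{\omega_*,\,\omega_*/4\}}\ \max_{j\le L}\Big|\sum_{i\le j}Y(N_i;m_i,\omega)\Big|.
$$
With $v=2K\{(n/L)\log(eL)\}^{1/2}$, reject when
$$
T>C_2n\rho\qquad\text{or}\qquad N_j<m_j-v\ \text{ for some }j\le L. \tag{6}
$$

An excess confined to $k$ intervals is itself a contamination. We therefore measure a general departure by its cumulative residuals after the most favourable deletion of $b$ intervals:
$$
\Delta_b(\boldsymbol p)=\min_{|S|\le b}\ \inf_{a\in[1/2,2],\ \theta\in\Theta}\ \max_{j\le L}\Big|\sum_{i\le j,\ i\notin S}\{p_i-a\pi_i(\theta)\}\Big|.
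$$

**Theorem 2.** *Assume (A1)–(A3) and let $0<\alpha<1/3$. There are positive constants $c,C,C_1,C_2$, depending only on $K,s,\alpha$, such that the following hold for $1\le k\le c\min(n,L)$, with $\rho=\rho(n,L,k)$.*

*(i) If $\max_jd_j\le K/L$, the test (6) has robust level $\alpha$. Its power is at least $1-\alpha$ throughout $\mathcal C_k(\boldsymbol p)$ whenever $p_{L+1}\ge1/(2K)$ and $\Delta_{Ck}(\boldsymbol p)\ge C\rho$.*

*(ii) Let the $L$ inspection times be arbitrary, and let $\theta\in\Theta$ and $\|h\|_\theta\le c\rho$. Every test with robust level $\alpha$ has power at most $2\alpha$ at some point of $\mathcal C_k(\boldsymbol p(F_{\theta,h}))$.*

Part (i) requires no smoothness of the alternative. Part (ii) holds in every direction, even for a test that is told $\theta$ and $h$.

To compare the two parts, call $F=F_{\theta,h}$ a *$B$-regular departure* if $\|h\|_\theta\le\min\{B\operatorname{dist}(F),1/2\}$.

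**Corollary 1.** *In the setting of Theorem 2(i), let $c$ and $C$ depend also on $B$. The power conclusion of part (i) holds for every $B$-regular departure with $\operatorname{dist}(F)\ge C\rho$. The conclusion of part (ii) holds for every $B$-regular departure with $\operatorname{dist}(F)\le c\rho$.*

*In particular, consider the exponential cumulative exposure model and the Weibull alternatives $1-\exp\{-u(t)^\eta\}$, with fixed rates and $\eta$ near $1$. The detection boundary is $|\eta-1|\asymp\rho$.*

## 4 When size and power can be stable

A test with robust level may be conservative, and contamination may lower its power. We now ask that contamination leave the rejection probability unchanged.

The grid and $k$ may depend on $n$ in any way. Fix $\theta^*\in\Theta$, write $\boldsymbol p_h=\boldsymbol p(F_{\theta^*,h})$, and let $\mathcal H_n(B)=\{h:\|h\|_\infty\le B/\sqrt n\}$.

A sequence of tests $\phi_n$ is **stable** if, for every $B$ and every $\varepsilon_n\to0$,
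$$
\sup_{h\in\mathcal H_n(B)}\ \sup_{\boldsymbol p'\in\mathcal C_k(\boldsymbol p_h,\varepsilon_n)}
|\mathrm E_{\boldsymbol p'}\phi_n-\mathrm E_{\boldsymbol p_h}\phi_n|\longrightarrow0.
$$
We take $\varepsilon_n\to0$ because a fixed proportion of outliers reduces the effective sample size even if they are all identified.

The sequence is **sensitive** if there is $M$ such that, for every $B$,
$$
\liminf_{n\to\infty}\ \inf\big\{\mathrm E_{\boldsymbol p_h}\phi_n-\mathrm E_{\boldsymbol p_0}\phi_n:\ h\in\mathcal H_n(B),\ \sqrt n\operatorname{dist}(F_{\theta^*,h})\ge M\big\}>0,
$$
with $\inf\emptyset=1$. This is a weak form of omnibus local power.

**Theorem 3.** *Assume (A1)–(A3). A stable and sensitive sequence of tests exists if and only if*
$$
\Lambda_n:=\sum_{j=1}^Ld_j\min(1,k^2d_j)\longrightarrow0
\qquad\text{and}\qquad
\frac{k}{\sqrt n\log n}\longrightarrow0. \tag{7}
$$
*More precisely:*

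*(i) If (7) holds, there are statistics $\widetilde N_1,\ldots,\widetilde N_L$, not depending on $\theta^*$, $\varepsilon$ or $\boldsymbol q$, such that*
$$
\frac1{\sqrt n}\max_{j\le L}\Big|\sum_{i\le j}(\widetilde N_i-N_i^0)\Big|\xrightarrow{\ P\ }0. \tag{8}
$$
*This holds for every sequence of contaminations with $\varepsilon\le1/2$, both under $F_{\theta^*}$ and under every sequence of lifetime distributions whose $n$-fold products are contiguous to those of $F_{\theta^*}$.*

*(ii) If (7) fails, there are a subsequence and unions $E_n$ of inspection intervals, with total lengths bounded away from zero, that have the following property. For every stable sequence, every $B$ and all $h_n\in\mathcal H_n(B)$ vanishing outside $E_n$,*
$$
\mathrm E_{\boldsymbol p_{h_n}}\phi_n-\mathrm E_{\boldsymbol p_0}\phi_n\longrightarrow0
$$
*along the subsequence. For a fixed grid or equally spaced inspections, one can take $E_n=(0,1]$.*

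The statistics in (i) are explicit. Choose $A_n\to\infty$ so slowly that $A_n^4\Lambda_n\to0$ and $A_nk\le\frac14\sqrt n\log n$. Compute $\widehat\vartheta$ from the whole sample, with $L'=A_n^3k^2$ and $r=\sqrt{A_n/n}$. With $m_j=m_j(\widehat\vartheta,r)$, put
$$
\widetilde N_j=m_j+\mathbf 1\{j\in\mathcal J\}\,Y(N_j;m_j,A_nk/\sqrt n). \tag{9}
$$
Let $\widetilde n=N_{L+1}+\sum_{j\le L}\widetilde N_j$ and $\widetilde F_j=\sum_{i\le j}\widetilde N_i/\widetilde n$. Define
$$
T^{\mathrm K}=\sqrt{\widetilde n}\,\inf_\theta\max_j|\widetilde F_j-F_\theta(t_j)|,\qquad
T^{\mathrm C}=\frac{\widetilde n}{L}\inf_\theta\sum_{j=1}^L\{\widetilde F_j-F_\theta(t_j)\}^2,
$$
and set both to zero if $\widetilde n\le0$. The second is a minimum distance version of the constant-weight statistic used by Martín (2026).

**Corollary 2.** *In the setting of Theorem 3(i), $T^{\mathrm K}$ and $T^{\mathrm C}$ differ by $o_P(1)$ from the corresponding statistics computed from the regular devices alone.*

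These statistics therefore inherit any null or local limit distribution of the statistics available to an analyst who knows which devices are outlying.

*Remark 1.* For equal spacing, (7) becomes $k=o(\min\{\sqrt L,\sqrt n\log n\})$. Stability requires many more than $k^2$ inspections. Increasing $L$ beyond the order $n\log^2n$ does not increase the admissible order of $k$.

*Remark 2.* On a fixed grid, (7) fails already for $k=1$, whatever statistic is used. This does not rule out conservative tests, or tests that resist gross outliers only. The contaminations that defeat stability in the proof have vanishing mass.

## 5 Conclusions

The existence of a stable goodness-of-fit test depends on the inspection design, through condition (7). When the condition holds, cumulative statistics can behave as if the outlying devices had been removed. When it fails, no stable test has omnibus local power. A robust level remains attainable on regular grids with $k\le c\min(n,L)$, and (3) gives its price.

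The results are theoretical, and the constants have not been optimised for small samples. They require an upper bound on the number of outlying intervals, and they concern excesses of failures. Contamination of the survivors is not covered by Theorem 3. Calibration in small samples, adaptation to $k$, deficits of failures and null models with unbounded densities remain to be studied.

## Appendix: proofs

The constants $c$ and $C$ may change from line to line.

*Reduction to Poisson counts.* Suppose that the last cell of a multinomial vector has probability at least $1/(4K)$. Every event $E$ determined by the other cells satisfies
$$
\mathrm P(E)\le C\,\mathrm P_{\mathrm{Poi}}(E), \tag{A.1}
$$
where under $\mathrm P_{\mathrm{Poi}}$ the counts are independent Poisson variables with the same means. Indeed, the ratio of the two probability functions is a point probability of a Poisson law with mean at least $n/(4K)$, divided by $e^{-n}n^n/n!$. By Stirling's formula the numerator is at most $Cn^{-1/2}$ and the denominator is at least $cn^{-1/2}$. We therefore bound the error probabilities in Proposition 1, Theorem 2(i) and Theorem 3(i) for Poisson counts.

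*Proof of Lemma 1.* The density is $\theta_ie^{-u(t)}$ on step $i$, which gives (A1) and (A2). Divide each step into two equal parts, and let $b_1,\ldots,b_4$ be the increments of $aF_\theta$ on these parts. They are bounded away from zero and infinity, and
$$
\theta_1=\frac2\tau\log\frac{b_1}{b_2},\qquad
\theta_2=\frac2{1-\tau}\log\frac{b_3}{b_4},\qquad
a=\frac{b_1+b_2}{1-e^{-\theta_1\tau}}.
$$
So $\vartheta$ is a Lipschitz function of the increments, which gives (A3). $\square$

*Proof of Lemma 2.* Since $|H_i(N;m)|\le(N+m)^i$, the series (2) is dominated by $\omega^{-1}\exp\{2\sqrt{\omega(N+m)}\}$, which has all moments. The identity $\mathrm EH_i(N;m)=(\lambda-m)^i$ gives the mean.

The variance bounds are trivial for $\lambda=0$. For $\lambda>0$, the polynomials $H_i(\cdot\,;\lambda)$ form an orthogonal basis for the Poisson law, with squared norms $\lambda^ii!$ (Szegő, 1975). The $i$th derivative in $\lambda$ of the Poisson probability function is that function multiplied by $\lambda^{-i}H_i(\cdot\,;\lambda)$. Parseval's identity therefore gives
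$$
\operatorname{Var}(\omega Y)=\sum_{i\ge1}\frac{(\lambda\omega^2)^i}{i!}\psi^{(i)}(y)^2,
\qquad
\psi^{(i)}(y)=(-1)^{i-1}\sum_{b\ge0}\frac{(-y)^b}{b!\,(b+i)!}. \tag{A.2}
$$

For $y>0$ the last sum is $y^{-i/2}J_i(2\sqrt y)$. The standard bound $|J_i(x)|\le\min\{1,(x/2)^i/i!\}$ yields, for $y\ge0$,
$$
|\psi^{(i)}(y)|\le1/i!,\qquad y^i\psi^{(i)}(y)^2\le(y\wedge1)^i.
$$
Now use $(\lambda\omega^2)^i\le(2m\omega^2)^i+(2\omega y)^i$ in (A.2) to obtain (i).

For $y<0$, the inequality $(b+i)!\ge(b+1)!\,i!$ gives $|\psi^{(i)}(y)|\le\psi'(y)/i!$. Also $\psi'(y)\le1+|\psi(y)|$ and $\lambda\le m$. This proves (ii).

For $\omega(Y-N)$, formula (A.2) holds with $\psi'$ replaced by $\psi'-1$. Since $|\psi'(y)-1|\le y/2$ for $y\ge0$, (iii) follows. $\square$

*Elementary bounds.* Comparison with the cube of the exponential series gives
$$
V(x)\le x\exp(3x^{1/3}),\qquad x\ge0. \tag{A.3}
$$
The derivative bounds above give
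$$
0\le\psi(y)\le2(y\wedge1),\qquad |\psi(y)-y|\le y^2/4,\qquad y\ge0. \tag{A.4}
$$
Put $\kappa(y)=4\psi(y/4)-\psi(y)$. For all real $y$,
$$
\kappa(y)\ge\frac{y^2\wedge1}{16},\qquad
\big|\psi(y)-y\mathbf 1\{|y|\le1\}\big|\le32\kappa(y), \tag{A.5}
$$
and
$$
1+|\psi(y)|\le\min\big\{12\kappa(y),\,e^{2\sqrt{|y|}}\big\},\qquad y<-1. \tag{A.6}
$$
To verify these, consider three ranges.

- For $y<0$, the power series gives $\kappa(y)\ge\frac34|\psi(y)-y|\ge\frac3{16}y^2$ and $1+|\psi(y)|\le e^{2\sqrt{|y|}}$.
- For $0\le y\le4$, Taylor's formula gives $\kappa(y)\ge\frac3{16}y^2-\frac1{36}y^3\ge y^2/16$.
- For $y\ge4$, the bound $|J_0(x)|\le\sqrt{2/(\pi x)}$ (Szegő, 1975) gives $\kappa(y)\ge3-4\pi^{-1/2}-(2\pi)^{-1/2}>1/3$.

Together with (A.4), these imply (A.5) and (A.6).

Next, in the notation of Section 2.4, let $\ell=\log(e+k^2/L')$. By (3),
$$
\omega_*\le\frac1{100K}\min\Big\{\frac k{\sqrt n},\ \ell^{3/2}\sqrt{\frac{L'}n},\ \log(ek)\Big\}. \tag{A.7}
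$$
Let $\omega\le\omega_*$, $j\in\mathcal J$ and $0\le m_j\le Knd_j$, and put $V_j=V(2m_j\omega^2)$. By (A.3) and (A.7),
$$
V_j\le2m_j\omega^2e^{\ell/4}\le C\min(k^2/L',\ell^3)e^{\ell/4}.
$$
Since $n\rho^2\ge\max\{1,k^2/(L'\ell^3)\}\ge ce^{\ell/4}$, we obtain
$$
\sum_{j\in\mathcal J}V_j\le C(\omega n\rho)^2,\qquad
\max_{j\in\mathcal J}V_j\le\frac{Ck}{\sqrt{L'}},\qquad
e^{2\omega}\le\sqrt{ek}. \tag{A.8}
$$

*Proof of Proposition 1.* Choose $c$ and $C$ so that $k\le\zeta^2L'$ and $r\ge100K\rho/\zeta$. Then $k/\omega_i\le\zeta nr_i$ for every $i$.

Consider step $i$, started at a fixed $\vartheta\in\Xi_i$ within distance $r_i$ of $\vartheta^*$. Put $x_j=\mu_j^*-m_j$ and $y_j=\omega_i(\mathrm EN_j-m_j)\ge0$. For $j\in\mathcal J$ define the error
$$
e_j=m_j+Y(N_j;m_j,\omega_i)-\mu_j^*.
$$
In an uncontaminated cell, (4) gives $y_j=\omega_ix_j\le2K^2\zeta$, and (A.4) gives $|\mathrm Ee_j|\le x_jy_j/4$. In a contaminated cell, $|\mathrm Ee_j|\le x_j+2/\omega_i$. Hence
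$$
\sum_{j\in\mathcal J}|\mathrm Ee_j|\le K^3\zeta nr_i+\frac{2K^2nr_ik}{L'}+\frac{2k}{\omega_i}\le5K^3\zeta nr_i.
$$
Also $\sum_{j\in\mathcal J}(y_j\wedge1)\le2K\omega_inr_i+k\le C\omega_inr_i$. By Lemma 2(i), (A.8) and $k\le n$,
$$
\sum_{j\in\mathcal J}\operatorname{Var}e_j\le C(n\rho)^2+Ce^{2\omega_i}nr_i\le Cn^2\rho r_i.
$$
By Kolmogorov's maximal inequality, all partial sums of the $e_j$ have modulus at most $6K^3\zeta nr_i$, except with probability $C\rho/r_i$.

On this event the minimiser $\vartheta'=(a',\theta')$ satisfies
$$
\max_j\Big|\sum_{l\le j,\ l\in\mathcal J}\{na'\pi_l(\theta')-\mu_l^*\}\Big|\le12K^3\zeta nr_i.
$$
By (A2) and (A3), the left side is at least
$$
n\|\vartheta'-\vartheta^*\|\Big\{\frac1K-K\Big(\sum_{j\notin\mathcal J}d_j+\frac K{L'}\Big)\Big\}\ge\frac{n\|\vartheta'-\vartheta^*\|}{2K}
$$
when $c$ is small. Thus $\|\vartheta'-\vartheta^*\|\le r_i/4$, and after rounding the error is at most $r_{i-1}$.

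At most $5^{s+1}$ points of $\Xi_i$ lie within $r_i$ of $\vartheta^*$. A union bound over these points and over $i$ shows that all these steps succeed, except with probability $C\rho/r$. The starting point is within $K\le r_I$ of $\vartheta^*$ by (A3). Induction completes the proof. $\square$

The lower bounds all follow from the next lemma. Let $\Phi_j^\circ$ be the minimum of the last three entries in (5).

**Lemma 3.** *Divide the cells into two groups. Let $Q$ be the sum of $z_j^2$ over the first group and $U$ the sum of $\Phi_j^\circ$ over the second. For every $A\ge1$ there are nonnegative random vectors $\boldsymbol\gamma,\boldsymbol\gamma'$, vanishing where $\mu_j=\nu_j$, with the following properties, where $C$ is universal.*

*(i) Each has more than $k$ nonzero coordinates with probability at most $CA^3U^2$.*

*(ii) Each has expected sum at most $CA\log(ek)\|\boldsymbol\nu-\boldsymbol\mu\|_1$.*

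*(iii) The Poisson mixtures with means $\boldsymbol\mu+\boldsymbol\gamma$ and $\boldsymbol\nu+\boldsymbol\gamma'$ are within $(Q+e^{-A}U)^{1/2}$ in total variation.*

*Proof.* The coordinates are constructed independently. We use the squared Hellinger distance $H^2(P,P')=\sum(\sqrt P-\sqrt{P'})^2$. It is subadditive over products, and is bounded by both the chi-squared divergence and the $\ell_1$ distance. The total variation distance is at most $H$.

Cells of the first group are left uncontaminated. They contribute at most $(\sqrt{\mu_j}-\sqrt{\nu_j})^2\le z_j^2$ to $H^2$.

Consider a cell of the second group with $\delta>0$, dropping the index $j$, and put $m=\mu\wedge\nu$. If $\Phi^\circ=1/k$, add $\delta$ to the smaller mean, which makes the two laws equal. Otherwise, with a small universal constant $c_1$, choose

- (a) $D=\lceil A\log(e+kz)\rceil$ and $M=c_1\sqrt{mD}$, if $k\Phi^\circ=z\log^{3/2}(e+kz)$;
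- (b) $D=\lceil A\log(ek)\rceil$ and $M=c_1D$, in the remaining case $k\Phi^\circ=\delta\log(ek)$.

In case (a) we have $z\le1$. In both cases,
$$
D\le CA\log(ek),\qquad g:=D^2\delta/M\le CA^{3/2}k\Phi^\circ.
$$
If $g>1$, again add $\delta$ to the smaller mean. Suppose from now on that $g\le1$.

Take the nodes $x_i=\delta+M\{1-\cos(i\pi/D)\}/2$, $0\le i\le D$, which lie in $[\delta,2M]$. Lagrange's formula gives
$$
P(0)=\sum_ib_iP(x_i),\qquad b_i=\prod_{l\ne i}\frac{x_l}{x_l-x_i},
$$
for every polynomial $P$ of degree at most $D$. The sign of $b_i$ is $(-1)^i$, and $b_0\ge1$ and $\sum_ib_i=1$.

Put $\sigma=\sum_{i\text{ odd}}|b_i|$. Applying the formula to the Chebyshev polynomial $T_D(1-2(x-\delta)/M)$ gives
$$
1+2\sigma=T_D(1+2\delta/M)\le\cosh(2\sqrt g).
$$
Hence $\sigma\le\sinh^2\sqrt g\le2g$.

Let $X$ have mass $1/(1+\sigma)$ at zero and mass $|b_i|/(1+\sigma)$ at each odd node. Let $X'$ have mass $b_i/(1+\sigma)$ at each even node. Add $X$ to the smaller mean and $X'-\delta$ to the larger one. Each addition is nonnegative, and is nonzero with probability at most $2g$. The resulting means are $m+X$ and $m+X'$, and the first $D$ moments of $X$ and $X'$ agree.

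For these nodes, the numbers $1/\prod_{l\ne i}|x_l-x_i|$ are all equal, except that they are halved at the endpoints (Berrut and Trefethen, 2004). Thus $\sum_i|b_i|x_i=2Db_0\delta$. Since $\sum_ib_ix_i=0$ and $b_0\le1+\sigma$, we get $\mathrm EX=\mathrm EX'\le D\delta$. This proves (ii). It also shows that $w_i=\mathrm EX^i-\mathrm E(X')^i$ satisfies
$$
w_i=0\quad(i\le D),\qquad |w_i|\le D\delta(2M)^{i-1}\quad(i>D).
$$

Let $P_0$ and $P_1$ be the two mixed laws of the count. In case (a), $P_0\ge\frac13\mathrm{Poi}(m)$. The likelihood ratios of $\mathrm{Poi}(m+x)$ and $\mathrm{Poi}(m+x')$ with respect to $\mathrm{Poi}(m)$ have inner product $e^{xx'/m}$. Using $i!\ge(i/e)^i$ and taking $c_1$ small,
$$
\chi^2(P_1,P_0)\le3\sum_{i>D}\frac{w_i^2}{m^ii!}
\le3D^2z^2\sum_{i\ge D}\frac{(4c_1^2D)^i}{i!}
\le z^2e^{-2D}\le e^{-A}\frac zk.
$$
In case (b), each derivative of the Poisson probability function in its mean is a first difference. The $i$th derivative therefore has $\ell_1$ norm at most $2^i$, and Taylor expansion at $m$ gives
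$$
\|P_1-P_0\|_1\le\sum_{i>D}\frac{2^i|w_i|}{i!}
\le2D\delta\sum_{i\ge D}\frac{(4c_1D)^i}{i!}
\le\delta e^{-2D}\le e^{-A}\frac\delta k.
$$
In either case $H^2(P_0,P_1)\le e^{-A}\Phi^\circ$. Summing over the cells proves (iii).

Finally, the number $W$ of nonzero coordinates of either vector is a sum of independent indicators with $\mathrm EW\le CA^{3/2}kU$. Therefore
$$
\mathrm P(W>k)\le\frac{\mathrm E\{W(W-1)\}}{k(k+1)}\le\frac{(\mathrm EW)^2}{k^2},
$$
which proves (i). $\square$

*The multinomial form of Lemma 3.* Suppose that $\mu_{L+1}=\nu_{L+1}$ and that both vectors have sum at least $3n/2$. Let $\bar{\boldsymbol\mu}$ and $\bar{\boldsymbol\nu}$ be their normalisations. For every test based on $n$ devices and every $\bar\varepsilon\in(0,1/2]$,
$$
\begin{aligned}
&\inf_{\mathcal C_k(\bar{\boldsymbol\nu},\bar\varepsilon)}\mathrm E\phi-\sup_{\mathcal C_k(\bar{\boldsymbol\mu},\bar\varepsilon)}\mathrm E\phi\\
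&\qquad\le(Q+e^{-A}U)^{1/2}+C\Big\{A^3U^2+\frac{A\log(ek)\|\boldsymbol\nu-\boldsymbol\mu\|_1}{n\bar\varepsilon}+\frac1n\Big\}.
\end{aligned} \tag{A.9}
$$
To see this, apply $\phi$ to $n$ devices drawn at random from the Poisson counts. Given the means, enough devices are available except with probability $6/n$. The subsample is then multinomial, with the normalised means as probabilities.

The normalisation of $\boldsymbol\mu+\boldsymbol\gamma$ belongs to $\mathcal C_k(\bar{\boldsymbol\mu},\bar\varepsilon)$ if $\boldsymbol\gamma$ has at most $k$ nonzero coordinates and sum at most $n\bar\varepsilon$. The same holds for $\boldsymbol\nu+\boldsymbol\gamma'$. Lemma 3 and Markov's inequality now give (A.9).

*Proof of Theorem 1.* For the lower bound we may assume $\mathcal D_k\le1$. Apply Lemma 3 with $A=1$, placing in the first group the cells with $\Phi_j=z_j^2$. Then $Q+U=\mathcal D_k$, so $\mathcal R_k\ge1-\sqrt{\mathcal D_k}-C\mathcal D_k^2$.

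For the upper bound, discard the cells with $\delta_j=0$ and put
$$
m_j=\mu_j\wedge\nu_j,\qquad y_j^*=\frac{k\Phi_j}{100},\qquad
\omega_j=\frac{y_j^*}{\delta_j},\qquad Z_j=\omega_jY(N_j;m_j,\omega_j).
$$
By (5), $y_j^*\le1/100$ and $e^{2\omega_j}\le ek$. If $m_j>0$, then also
$$
\omega_j\sqrt{m_j}\le\tfrac1{100}\min\{kz_j,\log^{3/2}(e+kz_j)\}.
$$
So (A.3) gives
$$
V(2m_j\omega_j^2)\le2m_j\omega_j^2(e+kz_j)^{1/4}\le C\omega_j\sqrt{m_j}\,kz_j=Cky_j^*.
$$
The resulting bound is trivial if $m_j=0$. For every mean $\lambda\ge m_j$, Lemma 2(i) and (A.4) now yield
$$
\mathrm EZ_j^2\le Ck\big[y_j^*+\{\omega_j(\lambda-m_j)\}\wedge1\big].
$$

With $w=c_2/k$, define $X_j=w\operatorname{sign}(\nu_j-\mu_j)\{Z_j-\psi(y_j^*)/2\}$. Suppose that the means are $\boldsymbol\mu+\boldsymbol\gamma$. If $\gamma_j=0$, then $\mathrm EX_j=-w\psi(y_j^*)/2\le-wy_j^*/4$ and $\mathrm EX_j^2\le Cw^2ky_j^*$. If $\gamma_j>0$, then $\mathrm EX_j\le2w$ and $\mathrm EX_j^2\le Cw^2k$. For a small universal $c_2$, therefore,
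$$
\mathrm EX_j+\tfrac12\mathrm EX_j^2\le-wy_j^*/8+4w\mathbf 1\{\gamma_j>0\}.
$$

Catoni's odd function $\varphi(x)=\operatorname{sign}(x)\log(1+|x|+x^2/2)$ satisfies $e^{\varphi(x)}\le1+x+x^2/2$. By independence and Markov's inequality,
$$
\mathrm P\Big\{\sum_j\varphi(X_j)\ge0\Big\}\le\exp(4c_2-c_2\mathcal D_k/800)\le2e^{-c\mathcal D_k}.
$$
Under $\boldsymbol\nu+\boldsymbol\gamma$ the same argument applies to $-X_j$. The test that rejects when $\sum_j\varphi(X_j)\ge0$ gives the upper bound. $\square$

*Proof of Theorem 2(i).* Condition on the first half of the sample, so that the $m_j$ are fixed. Put
$$
\lambda_j=\mathrm EN_j,\qquad y_j=\omega_*(\lambda_j-m_j),\qquad \Sigma=\sum_j\kappa(y_j).
$$
We first show that, if $\lambda_j\ge m_j-2v$ for all $j$, then for both values of $\omega$,
$$
\sum_j\operatorname{Var}\{\omega_*Y(N_j;m_j,\omega)\}\le C(k^2+k\Sigma). \tag{A.10}
$$
The bounds in Lemma 2(i)–(ii) increase with $\omega$, so it suffices to sum them at $\omega_*$. By (A.8), $\sum_jV_j\le Ck^2$. There are three cases.

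- If $y_j\ge0$, the term in addition to $V_j$ is at most $2\omega_*y_j+e^{2\omega_*}(y_j\wedge1)^2\le2\omega_*^2\lambda_j+Ck\kappa(y_j)$. Also $\omega_*^2\sum_j\lambda_j\le k^2$.
- If $-1\le y_j<0$, the bound is at most $CV_j$.
- If $y_j<-1$, then (A.7) and $\ell\le\log(eL)$ give $|y_j|\le2v\omega_*\le\log^2(eL)/25$. By (A.6) and (A.8), the bound is at most $12V_j\sqrt{eL}\,\kappa(y_j)\le Ck\kappa(y_j)$.

This proves (A.10).

*Level.* Choose $C_1$ so that Proposition 1 gives $\|\widehat\vartheta-\vartheta^*\|\le r$ with probability at least $1-\alpha/2$. On this event all $y_j\ge0$, and (4) gives $\sum_j(y_j\wedge1)\le(C_1+1)k$. By (A.4), $\Sigma$ and all partial sums of $\psi(y_j)$ and $4\psi(y_j/4)$ lie in $[0,8(C_1+1)k]$.

Recall that $\omega_*n\rho=k/(100K)$. By (A.10) and Kolmogorov's inequality, the probability that $T>C_2n\rho$ is as small as required when $C_2$ is large. The Poisson lower-tail bound and $m_j\le K^2n/L$ give
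$$
\sum_j\mathrm P(N_j<m_j-v)\le L\exp\{-v^2L/(2K^2n)\}\le1/L.
$$
This is small because $L\ge1/c$.

*Power.* If $\lambda_j<m_j-2v$ for some $j$, Chebyshev's inequality bounds the probability of acceptance by $m_j/v^2\le1/\{4\log(eL)\}$. This is small when $c$ is small. Otherwise (A.10) applies.

The variable
$$
\omega_*\sum_j\{Y(N_j;m_j,\omega_*/4)-Y(N_j;m_j,\omega_*)\}
$$
has mean $\Sigma$ and is at most $2\omega_*T$. If $\Sigma\ge C_3k$, with $C_3$ large, (A.10) and Chebyshev's inequality give the required power.

If $\Sigma<C_3k$, let $S$ consist of the contaminated cells and the cells with $|y_j|>1$. By (A.5), $|S|\le(16C_3+1)k$ and
$$
\max_j\Big|\sum_{i\le j}\psi(y_i)-\sum_{i\le j,\ i\notin S}y_i\Big|\le(32C_3+1)k.
$$
Outside $S$ we have $\lambda_i=n(1-\varepsilon)p_i$. Moreover, $|m_i-n\widehat a\pi_i(\widehat\theta)|\le Krnd_i$ and $\widehat a/(1-\varepsilon)\in[1/2,2]$. For $C\ge16C_3+1$, it follows that
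$$
\max_j\Big|\sum_{i\le j}\psi(y_i)\Big|\ge\frac{k\,\Delta_{Ck}(\boldsymbol p)}{200K\rho}-(32C_3+1+C_1)k.
$$
The corresponding partial sum of residuals, multiplied by $\omega_*$, has variance $O((1+C_3)k^2)$. Taking $C$ large gives the required power. $\square$

*Proof of Theorem 2(ii).* Put $\boldsymbol\mu=2n\boldsymbol\pi(\theta)$, $\nu_j=2n\int_{I_j}(1+h)\,dF_\theta$ and $\nu_{L+1}=\mu_{L+1}$. The Cauchy–Schwarz inequality gives
$$
\sum_jz_j^2\le2nc^2\rho^2,\qquad \sum_j\delta_j\le2nc\rho.
$$

For $k\le\min(n,L)$, the product $\rho\log(ek)$ is bounded by a universal constant. This is clear for the first and third terms of (3). For the second, either $k^2/L\ge\sqrt k$, in which case $\log(ek)=O(\ell)$ and $k\le\sqrt{nL}$, or else $k/\sqrt L\le n^{1/4}$. So for small $c$ the sum of $\boldsymbol\nu$ is at least $3n/2$. With $A=1$ and $\bar\varepsilon=1/2$, the last two terms of (A.9) are $O(c)$.

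At least one term of (3) is at least $\rho/3$.

- If it is the first, put all cells in the first group. Then $Q\le18c^2$.
- If it is the third, put all cells in the second group. Then $U\le\sum_j\delta_j\log(ek)/k\le6c$.
- If it is the second, again use the second group, and let $\bar z=5ck/(L\ell^{3/2})$. Then $\sum_jz_j^2\le L\bar z^2$. The function $G(z)=z\log^{3/2}(e+kz)$ increases and $G(z)/z^2$ decreases, so $G(z)\le G(\bar z)(1+z^2/\bar z^2)$. For $c\le1/5$ this gives $U\le2LG(\bar z)/k\le10c$.

In each case the right side of (A.9) is at most $\alpha$ when $c$ is small. $\square$

*Proof of Corollary 1.* Let $F=F_{\theta,h}$ be $B$-regular, with density $f$. Its survival probability is at least $1/(2K)$, and $\|f-f_\theta\|_{L^2[0,1]}\le C\|h\|_\theta$.

For any $(a,\theta')$, put $b=\|F-aF_{\theta'}\|_\infty\ge\operatorname{dist}(F)$. The triangle inequality, (A2) and (A3) give $\|f-af_{\theta'}\|_{L^2[0,1]}\le C_Bb$. By the Cauchy–Schwarz inequality, deleting $M$ intervals and restricting attention to inspection times reduces $b$ by at most $C_Bb\{(M+1)\max_jd_j\}^{1/2}$. Hence
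$$
\Delta_M(\boldsymbol p(F))\ge\tfrac12\operatorname{dist}(F)
\qquad\text{if}\qquad (M+1)\max_jd_j\le(2C_B)^{-2}. \tag{A.11}
$$
The first two assertions follow from Theorem 2.

For the Weibull alternative, the corresponding $h$ satisfies $|\log(1+h(t))|\le C|\eta-1|(1+|\log t|)$ on $(0,1]$. Thus $\|h\|_\theta=O(|\eta-1|)$. Also
$$
\frac{F-F_\theta}{\eta-1}\longrightarrow e^{-u}u\log u
$$
uniformly on $[0,1]$ as $\eta\to1$. Suppose that $\operatorname{dist}(F)=o(|\eta-1|)$ along a sequence. The same limit would then be attained by functions $(aF_{\theta'}-F_\theta)/(\eta-1)$, which are uniformly Lipschitz by (A2) and (A3). But the limit is not Lipschitz at zero. Therefore $\operatorname{dist}(F)\asymp|\eta-1|$, and these departures are $B$-regular for some $B$. $\square$

*Proof of Theorem 3(i).* Use (9), with $\omega=A_nk/\sqrt n$, and assume first that the null hypothesis holds.

The intervals outside $\mathcal J$ have total length at most $A_n^3\Lambda_n=o(1/A_n)$. The contaminated intervals in $\mathcal J$ have total length at most $kK/L'\le K/A_n^3$. Also $\rho(n,L',k)=O(n^{-1/2})$ by (7). Proposition 1 therefore gives $\|\widehat\vartheta-\vartheta^*\|\le r$ with probability tending to one. At most $5^{s+1}$ points of $\Xi_0$ have this property, so it suffices to prove (8) with $\widehat\vartheta$ replaced by any one of them.

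By (4), $x_j=\mu_j^*-m_j$ lies in $[0,2K\sqrt{A_nn}\,d_j]$. For $j\in\mathcal J$ we have $\mu_j^*\omega^2\le K^2/A_n$. Write $Y_j=Y(N_j;m_j,\omega)$. The errors $\widetilde N_j-N_j^0$ are made up of three families of terms.

1. *The terms $m_j-N_j^0$, for intervals that are contaminated or outside $\mathcal J$.* These intervals have total length $o(1/A_n)$. The absolute means sum to $o(\sqrt n)$ and the variances sum to $o(n)$.

2. *The terms $Y_j$, for contaminated intervals in $\mathcal J$.* The absolute means sum to at most $2k/\omega=2\sqrt n/A_n$. Since $e^{2\omega}\le\sqrt n$, Lemma 2(i) bounds the sum of the variances by $C\sum m_j+2ke^{2\omega}/\omega\le Cn/A_n$.

3. *The terms $m_j+Y_j-N_j$, for uncontaminated intervals in $\mathcal J$.* Here $y_j=\omega x_j\le2K^2A_n^{-3/2}$. The absolute means sum to at most $\sum x_jy_j/4\le K^3\sqrt n/A_n$. The variances sum to $o(n)$ by Lemma 2(iii).

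Within each family the terms are independent under Poisson sampling. Kolmogorov's inequality gives (8). It transfers to multinomial sampling by (A.1), applied with the regular and outlying failures in separate cells.

Finally, generate the data by drawing $n$ regular lifetimes and independently choosing the devices to be replaced and their outlying cells. This auxiliary randomisation has the same law under the null hypothesis and the alternative, so it preserves contiguity. Hence (8) also holds under contiguous alternatives. $\square$

*Proof of Corollary 2 and of the sufficiency of (7).* Let $n^0$ be the number of regular devices and $\widehat F^0$ their empirical distribution function. With probability tending to one, $n^0\ge n/3$. By (8),
$$
\widetilde n/n^0\xrightarrow{P}1,\qquad
\sqrt n\max_j|\widetilde F_j-\widehat F^0(t_j)|\xrightarrow{P}0.
$$
The distances defining $T^{\mathrm K}$ and $\sqrt{T^{\mathrm C}}$ are Lipschitz in the supremum norm, with constant one. The statistics computed from the regular devices are bounded in probability under the null hypothesis, and hence under contiguous alternatives. This proves Corollary 2.

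For $0<\alpha<1$, choose $x_\alpha>0$ with $2e^{-2x_\alpha^2}=\alpha$, and put $\phi_n=\min\{1,(T^{\mathrm K}-x_\alpha)_+\}$. We use the inequality $\mathrm P(\sqrt n\|\widehat F-F\|_\infty>x)\le2e^{-2x^2}$ for an empirical distribution function (Massart, 1990). It shows that the asymptotic size is at most $\alpha$.

Every sequence $h_n\in\mathcal H_n(B)$ defines contiguous alternatives, because the chi-squared divergences of the products are bounded. If $\varepsilon_n\to0$, only $o_P(n)$ lifetimes are replaced in the construction above. The same inequality, applied to the replaced and the retained lifetimes, shows that $\widehat F^0$ is within $o_P(n^{-1/2})$ of the empirical distribution function of all $n$ original lifetimes.

Thus, with or without contamination, $T^{\mathrm K}$ is within $o_P(1)$ of one and the same statistic. Since $\phi_n$ is a bounded Lipschitz function of $T^{\mathrm K}$ and the sequences were arbitrary, the tests are stable.

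Condition (7) implies $\max_jd_j\to0$. If $h\in\mathcal H_n(B)$ and $\sqrt n\operatorname{dist}(F_{\theta^*,h})\ge M$, the departure is $(2B/M)$-regular for large $n$. By (A.11) with no deleted intervals,
$$
T^{\mathrm K}\ge M/2-\sqrt n\|\widehat F^0-F_{\theta^*,h}\|_\infty-o_P(1)
$$
in the absence of contamination. For large $M$, not depending on $B$, the limiting power exceeds $(1+\alpha)/2$. The tests are therefore sensitive. $\square$

*Proof of Theorem 3(ii) and of the necessity of (7).* If (7) fails, there is $c_*\in(0,1)$ such that one of the following holds along a subsequence.

- (a) $k\ge c_*\sqrt n\log n$. Put $E_n=(0,1]$.
- (b) $\Lambda_n\ge2c_*$. Let $E_n$ be the union of the intervals with $k^2d_j\ge c_*$. Its length is at least $c_*$.

For a fixed or equally spaced grid, taking $c_*$ small gives $E_n=(0,1]$ in case (b) as well.

Let $h_n\in\mathcal H_n(B)$ vanish outside $E_n$. Fix an integer $R\ge2$ and divide the departure into $R$ equal steps:
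$$
\nu_j^{(i)}=2n\int_{I_j}(1+ih_n/R)\,dF_{\theta^*},\qquad
\nu_{L+1}^{(i)}=2n\pi_{L+1}(\theta^*),\qquad 0\le i\le R.
$$
Constants may now depend on $B$ and $c_*$, but not on $R$. For large $n$, consecutive vectors satisfy
$$
\delta_j\le C\sqrt n\,d_j/R,\qquad z_j\le C\sqrt{d_j}/R,
$$
and they agree outside $E_n$.

In case (a), $\Phi_j^\circ\le\delta_j\log(en)/k\le Cd_j/R$. In case (b), for intervals in $E_n$,
$$
\Phi_j^\circ\le\frac{Cd_j}{R}\,\frac{\log^{3/2}(e+Ck\sqrt{d_j})}{k\sqrt{d_j}}\le\frac{Cd_j}R.
$$
With all cells in the second group, we thus have $Q=0$ and $U\le C/R$.

Apply (A.9) in both directions, with $A=2\log R$ and $\bar\varepsilon=n^{-1/4}$. Its last two terms tend to zero. By stability,
$$
\limsup_n\big|\mathrm E_{\boldsymbol p_{(i+1)h_n/R}}\phi_n-\mathrm E_{\boldsymbol p_{ih_n/R}}\phi_n\big|
\le C\big(R^{-3/2}+R^{-2}\log^3R\big).
$$
Sum over the $R$ steps and let $R\to\infty$. This proves (ii).

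It remains to show that (ii) excludes sensitivity. Divide $(0,1]$ into equal intervals of a fixed length $w\le1/(16K^2)$. One of them, $J$, meets $E_n$ in a set of length at least $c_*w$. Take $h_n=Bn^{-1/2}\mathbf 1_{E_n\cap J}$ and $F=F_{\theta^*,h_n}$, and put
$$
\xi=\int h_n\,dF_{\theta^*}\ge\frac{Bc_*w}{K\sqrt n}.
$$
For large $n$ we have $\|F-F_{\theta^*}\|_\infty\le\xi$, and the increment of $F-F_{\theta^*}$ over $J$ is at least $\xi/2$.

Suppose that $\|F-aF_\theta\|_\infty\le\xi/8$ for some $(a,\theta)$. Then (A2) and (A3) give $\|af_\theta-f_{\theta^*}\|_\infty\le2K^2\xi$. The increment over $J$ would be at most $\xi/4+2K^2w\xi<\xi/2$, a contradiction. Hence
$$
\sqrt n\operatorname{dist}(F)\ge\frac{Bc_*w}{8K}.
$$
This exceeds any given $M$ when $B$ is large. By (ii), no stable sequence of tests is sensitive. $\square$
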